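# Isotone Asynchronous Relaxation Methods with Polynomial Iteration Bounds for Convex Network Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider single commodity network flow problems with $n$ nodes, $m$ arcs and convex arc costs whose conjugates are real valued. Prices are restricted to $[-C,C]$. The classical totally asynchronous dual methods rest on isotone mappings and may need $\Omega(C/\epsilon)$ macro-iterations to reach accuracy $\epsilon$. We construct a local isotone mapping, with $O(n\log(nC/\epsilon))$ real components per node, that needs only $O(n^2m\log(nC/\epsilon))$ macro-iterations from any initial state. The bound involves no condition number, capacity or traffic volume. If the traffic inputs fluctuate between two bounds, the prices are enclosed, up to $\epsilon$, between the least optimal prices for these bounds. A randomized variant has $O(\log(nC/\epsilon))$ components per node and a larger polynomial bound.**

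***Keywords*—Network flow problems, relaxation methods, asynchronous iterations, isotone mappings, polynomial complexity.**

## I. Introduction

Routing in data networks and the equilibrium of pipe systems lead to network flow problems with convex costs. The dual problem has one price per node, and each dual equation couples a node only to its neighbors. This makes it a natural candidate for totally asynchronous solution, where updates occur in any order and use data with unbounded delays.

Bertsekas and El Baz [2] proved convergence of asynchronous relaxation for this problem. Gradient and block methods were treated in [3] and [4]; see also [5]. These results use the fact that the fixed point mapping is *isotone*, i.e., order preserving. Such methods can be very slow, because two nodes joined by a stiff arc can only raise their prices in small alternating steps. El-Baz and Elkihel [1] asked for asynchronous methods with better rates than the gradient method. They turned to Newton mappings, which are not isotone in general, and obtained local convergence results.

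Polynomial algorithms have followed other routes. The $\epsilon$-relaxation method converges asynchronously for fixed $\epsilon$ [6], but its polynomial versions run scaling phases one after another [6], [7], [8]. Recent parallel and sequential flow algorithms [10], [11], and the polynomial algorithm for $\ell_1$-contractions [12], are not local isotone iterations. A synchronous algorithm can be run asynchronously by adding a synchronizer [13] or by storing its whole history [14]. These devices do not by themselves bound the output when the data keep changing, whereas isotonicity does.

One could obtain an isotone method by sending all data to every node and making each update a complete solution of the problem. The question is whether elementary updates suffice. A positive answer is not automatic: some isotone functions are computable in polynomial time, yet need exponentially many isotone operations with two real arguments [15], [16].

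In this paper, we show that isotone relaxation can be made polynomial. We assume only that the costs are closed and convex with real valued conjugates, and that a price range $[-C,C]$ is given.

- Our main method reaches accuracy $\epsilon$ in $O(n^2m\log(nC/\epsilon))$ macro-iterations from any initial state, and tolerates fluctuating inputs (Theorem 2). Each node holds $O(n\log(nC/\epsilon))$ numbers. An update takes a number of real operations proportional to the degree of the node.
- With relaxation on pairs of nodes and random shifts, $O(\log(nC/\epsilon))$ numbers per node suffice. The polynomial bound then holds with a prescribed probability, for input bounds fixed in advance (Theorem 3).
- With one number per node, local isotone methods need $\Omega(C/\epsilon)$ iterations in the worst case (Theorem 1).

To our knowledge, no polynomial bound was known for an isotone method with elementary updates, even for linear costs. Our mappings are discontinuous or nonsmooth, and the bounds do not compete with the best synchronous ones.

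The main idea is to let a node raise its price on one incident arc at a time. Locally, each node then influences a single neighbor. Slow convergence can only occur around disjoint cycles, and its outcome can be predicted by $n-1$ relaxation sweeps. The cyclic use of arcs comes from rotor-router walks [17], of which a continuous form appears in [18]. Cycles are also short-cut in stable allocation algorithms [19]. Scaling with proximity bounds is classical [9], and Lemma 6 adapts perturbation arguments from [20], [21].

Section II gives background material. Section III presents the methods and their convergence. Section IV treats linear costs and monotone circuits, and Section V concludes.

## II. Background material

Let $(\mathcal N,\mathcal A)$ be a connected directed graph without loops, with $n\ge2$ nodes and $m$ arcs. Let $d$ be the destination and $V=\mathcal N-\{d\}$. For traffic inputs $b\in R^V$ of any sign, the *deficit* of a flow $f$ at $i\in V$ is

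$$g_i(f)=\sum_{e=(i,j)}f_e-\sum_{e=(j,i)}f_e-b_i .$$

The problem is

$$\min\sum_{e\in\mathcal A}c_e(f_e)\quad\text{subject to}\quad g_i(f)=0,\ \forall i\in V. \tag{1}$$

We assume throughout that:

- (a) each $c_e$ is proper, convex and lower semicontinuous;
- (b) its conjugate $c_e^*$ is real valued.

Let $\phi_e$ be the right derivative of $c_e^*$. An arithmetic operation, a comparison, a rounding or an evaluation of $\phi_e$ counts as one operation.

Price vectors belong to $R^V$ and are completed by $p_d=0$. The *tension* of $e=(i,j)$ is $p_i-p_j$. The dual functional is

$$q(p)=\sum_{e=(i,j)}c_e^*(p_i-p_j)-\sum_{i\in V}b_ip_i .$$

Inequalities, minima $\wedge$, maxima $\vee$ and addition of a scalar are componentwise. We write $\|\cdot\|$ for the maximum norm and $[t]_r^s$ for the projection of $t$ on $[r,s]$.

By convexity, $q(x\wedge y)+q(x\vee y)\le q(x)+q(y)$. Hence $q$ has a least minimizer $p(B)$ on every compact box $B=[\underline x,\overline x]$. We want to compute

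$$p^*(b)=p(Q),\qquad Q=[-C,C]^V .$$

This vector solves the dual problem whenever some dual solution lies in $Q$. We do not assume uniqueness.

A pair $(x,f)$ is *$\alpha$-complementary* if, for every arc, $f_e\in\partial c_e^*(t)$ for some $t$ within $\alpha$ of the tension of $e$. For $x\in B$, the pair is:

- a *supersolution* of $B$ if $g_i(f)\ge0$ whenever $x_i<\overline x_i$;
- a *subsolution* of $B$ if $g_i(f)\le0$ whenever $x_i>\underline x_i$, and a *strict* one if these inequalities are strict;
- a *solution* of $B$ if it is both a supersolution and a subsolution.

The minimizers of $q$ on $B$ are the prices of the 0-complementary solutions. As $\eta\downarrow0$, the minimizers for the inputs $b-\eta$ tend to $p(B)$, since each limit point minimizes $\sum_i p_i$ among the minimizers of $q$. Thus $p(B)$ is a limit of prices of 0-complementary strict subsolutions.

*Lemma 1:* Let $(x,f)$ be $\alpha$-complementary and $(y,f')$ be $\alpha'$-complementary. Suppose that $\theta\ge0$ and $x_v-y_v>\theta+(n-1)(\alpha+\alpha')$. Then some set $S\subset V$ containing $v$ satisfies $x>y+\theta$ on $S$ and

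$$\sum_{i\in S}g_i(f)\ge\sum_{i\in S}g_i(f').$$

*Proof:* List $\theta$ and the differences $x_i-y_i$ that lie in $(\theta,x_v-y_v]$ in increasing order. There are at most $n-1$ gaps, so one of them exceeds $\alpha+\alpha'$. Let $S$ consist of all nodes whose difference lies above this gap. By monotonicity of $\partial c_e^*$, we have $f_e\ge f'_e$ on arcs leaving $S$ and $f_e\le f'_e$ on arcs entering $S$. ■

*Lemma 2:* Suppose that the pairs $(x,f)$ and $(y,f')$ are $\alpha$- and $\alpha'$-complementary, that the first is a strict subsolution of $B$, and that the second is a supersolution of $B'$. If corresponding corners of $B$ and $B'$ are within distance $\theta$, then

$$x\le y+\theta+(n-1)(\alpha+\alpha').$$

In particular, $\|p(B)-p(B')\|\le\theta$.

*Proof:* Otherwise Lemma 1 gives a set $S$ on which $x$ is above the lower corner of $B$ and $y$ is below the upper corner of $B'$. Then $g_i(f)<0\le g_i(f')$ on $S$, a contradiction. The last assertion follows by a passage to the limit and by symmetry. ■

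We use the totally asynchronous model of [1], [5]. The state $X$ has scalar components $X_\ell$, and an update of $X_\ell$ at time $k$ is

$$X_\ell(k+1)=G_\ell\big(X_1(\tau_1^\ell(k)),X_2(\tau_2^\ell(k)),\dots;b\big). \tag{2}$$

Every component is updated infinitely often, $0\le\tau_j^\ell(k)\le k$, and $\tau_j^\ell(k)\to\infty$. A node may read even its own components with different delays. We say that the inputs *fluctuate in* $[\underline b,\overline b]$ if each update uses an arbitrary vector $b$ of this box.

Macro-iterations are defined as follows. Put $k_0=0$. Let $k_{s+1}>k_s$ be the first time such that, for all $k\ge k_{s+1}$, every component of $X(k)$ results from an update whose arguments date from time $k_s$ or later. All $k_s$ are finite. "After $s$ macro-iterations" means "for all $k\ge k_s$".

The next result shows why auxiliary components are needed. It covers the relaxation and gradient mappings of [2], [3], projected on $Q$.

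*Theorem 1:* Let $n\ge3$ and $0<\epsilon\le C/4$. There is a network with quadratic costs that has the following property. Let $G(\cdot\,;b):Q\to Q$ be isotone, and let each $G_i$ be independent of at least one input. Suppose that, for all $b$ and all initial prices, $T$ synchronous iterations bring the prices within $\epsilon$ of $p^*(b)$. Then $T\ge C/(16\epsilon)$.

*Proof:* Join each node of $V$ to $d$ by an arc with $\phi_e(t)=t$. Join the nodes of $V$ in a path by arcs with $\phi_e(t)=Kt$. For large $K$ and $\|b\|\le nC$, all unconstrained optimal prices are within $\epsilon$ of the mean input. If this mean lies in $[-C/2,C/2]$, every fixed point of $G(\cdot\,;b)$ is therefore within $2\epsilon$ of it. A fixed point exists by Tarski's theorem.

Let $p\le s$ with $-C/2\le s\le0$, and fix $i$. Choose $b'$ with mean $s+2\epsilon$, supported on an input that $G_i$ ignores. Let $y$ be a fixed point for $b'$. Then $p\le y$, so $G_i(p;0)\le y_i\le s+4\epsilon$. For $b=0$ and initial prices $-C/2$, reaching $-\epsilon$ thus takes at least $(C/2-\epsilon)/(4\epsilon)$ iterations. ■

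## III. Isotone asynchronous relaxation methods

### A. Raising prices arc by arc

Fix a period $\Delta>0$. A node $i\in V$ of degree $\delta_i$ numbers its incident arcs from $0$ to $\delta_i-1$. Put $\lambda_i=\Delta/\delta_i$. The price that $i$ shows on its arc $e$ of number $r$ is

$$\pi_{ie}(s\Delta+t)=s\Delta+[\delta_it-r\Delta]_0^\Delta,\qquad s\in Z,\ 0\le t\le\Delta .$$

As the price of $i$ runs through a period, the prices shown on its arcs rise by $\Delta$ one after another. The destination shows the price $0$.

Let $\hat\phi_e(u,v)$ be the piecewise bilinear interpolant of $\phi_e(u-v)$ on the grid $(\Delta Z)^2$. For $e=(i,j)$, define the flow

$$F_e(x)=\hat\phi_e\big(\pi_{ie}(x_i),\pi_{je}(x_j)\big). \tag{3}$$

This flow has two properties.

- (P1) $F_e$ is continuous, nondecreasing in $x_i$ and nonincreasing in $x_j$. It is a convex combination of values $\phi_e(t)$ with $|t-(x_i-x_j)|\le2\Delta$. Hence $(x,F(x))$ is $2\Delta$-complementary.
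- (P2) Between two consecutive multiples of $\lambda_i$, the price $x_i$ affects the flow of only one arc, and does so affinely. We call this arc *active* at $i$.

From now on $g_i(x)$ stands for $g_i(F(x))$, and subsolutions and supersolutions refer to the pair $(x,F(x))$. The function $g_i$ is nondecreasing in $x_i$ and nonincreasing in the other prices. Moreover, for $S\subset V$,

$$x\ge y\text{ on }S,\quad x\le y\text{ off }S\quad\Longrightarrow\quad\sum_{i\in S}g_i(x)\ge\sum_{i\in S}g_i(y). \tag{4}$$

Write $g_i(t;x)$ for $g_i(x)$ with $x_i$ replaced by $t$. The relaxation mapping

$$R_i(x)=\inf\{t: g_i(t;x)\ge0\}\in[-\infty,+\infty]$$

is isotone in $x$ and $b$. We have $g_i(t;x)\ge0$ if and only if $t\ge R_i(x)$.

*Lemma 3:* Assume (P1). Let $B=[\underline x,\overline x]$ and $J_i(x)=[R_i(x)]_{\underline x_i}^{\overline x_i}$.

1. Every fixed point of $J$ is a solution of $B$. There is a least fixed point $z(B)$. It is the least supersolution of $B$, and it is isotone in $b$, $\underline x$ and $\overline x$.
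2. Every strict subsolution of $B$ is at most $z(B)$, and $z(B)$ is a limit of strict subsolutions.
3. If $w$ is a solution of $B$ and $g_i(w)<0$, then $g_i(z(B))<0$.
4. We have $\|z(B)-p(B)\|\le2(n-1)\Delta$.
5. Suppose that $\|y-p^*(b)\|\le4n\Delta$, and that a box $W\subset Q$ contains all points of $Q$ within $6n\Delta$ of $y$. Then $z(W)=z(Q)$.

*Proof:* 1) A point $x\in B$ is a supersolution if and only if $J(x)\le x$. At a fixed point, $x_i>\underline x_i$ implies $x_i\le R_i(x)$, so $g_i(x)\le0$ by continuity. By Tarski's theorem, $J$ has a least fixed point, which lies below every $y$ with $J(y)\le y$. Since $J$ is isotone in $b$, $\underline x$ and $\overline x$, so is this fixed point.

2\) Put $z=z(B)$ and let $x$ be a strict subsolution. On $S=\{i:x_i>z_i\}$ we have $g_i(x)<0\le g_i(z)$, so $S$ is empty by (4). The least fixed points for the inputs $b-\eta$ are strict subsolutions for $b$. As $\eta\downarrow0$, they increase to a supersolution for $b$ that is at most $z$, hence equal to $z$.

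3\) We have $w\ge z$. Apply (4) to $S=\{j:w_j>z_j\}\cup\{i\}$. Since $g_j(w)\le0\le g_j(z)$ for $j\in S-\{i\}$, we obtain $g_i(z)\le g_i(w)$.

4\) Both $z(B)$ and $p(B)$ are supersolutions and limits of strict subsolutions, with their respective flows. Apply Lemma 2 in both directions.

5\) By part 4, $W$ is a neighborhood of $z(Q)$ in $Q$. The point $z(Q)$ is a supersolution of $W$. Strict subsolutions of $Q$ close to it are strict subsolutions of $W$. The result follows from parts 1 and 2. ■

### B. Relaxation on cells

A *label* is a vector $a$ with $a_i\in\lambda_iZ$ for all $i$. Its *cell* is $B_a=[a,a+\lambda]$. On a cell, $J$ is explicit. Put $\gamma_0=g_i(a_i;x)$ and $\gamma_1=g_i(a_i+\lambda_i;x)$. By (P2),

$$J_i(x)=\begin{cases}a_i&\text{if }\gamma_0\ge0,\\ a_i+\lambda_i&\text{if }\gamma_1<0,\\ a_i-\lambda_i\gamma_0/(\gamma_1-\gamma_0)&\text{otherwise.}\end{cases} \tag{5}$$

The iterates of $J$ may converge arbitrarily slowly. Nevertheless, $n-1$ sweeps tell us through which faces the cell should be left.

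*Lemma 4:* Let $J$ be relative to $B_a$. Put $z=z(B_a)$, $u=J^{n-1}(a+\lambda)$ and $l=J^{n-1}(a)$. Then

$$R_i(u)>a_i+\lambda_i\iff g_i(z)<0, \tag{6}$$

$$R_i(l)\le a_i\iff z_i=a_i. \tag{7}$$

If $g(z)\ge0$, then $l=z$.

*Proof:* Since $z=J(z)$, the right sides of (6) and (7) are equivalent to $R_i(z)>a_i+\lambda_i$ and $R_i(z)\le a_i$, respectively. They imply the left sides because $l\le z\le u$.

For the converse, draw an arrow from each $j\in V$ to the other end of its active arc, unless this end is $d$. By (P2), for $x\in B_a$ the value $R_i(x)$ depends only on the $x_j$ with an arrow $j\to i$. Thus $J$ acts separately on the connected components of the arrow graph. Each component has at most one cycle, and no arrow leaves a cycle.

If $i$ is not on a cycle, the nodes from which $i$ can be reached form an acyclic graph. After $n-1$ sweeps their values do not depend on the starting point. Hence $R_i(u)=R_i(z)=R_i(l)$.

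Now let $i$ be on the cycle of a component $K$, and suppose that $R_i(u)>a_i+\lambda_i$. Let $\tilde J$ be $J$ with its $i$-th component replaced by the constant $a_i+\lambda_i$. Its dependencies on $K$ are acyclic, so it reaches its unique fixed point on $K$ in $n-1$ sweeps. Complete this point by $z$ outside $K$, and call the result $w$.

Since $\tilde J\ge J$, we have $w\ge u$ on $K$, so $R_i(w)>a_i+\lambda_i$. Therefore $w$ is a fixed point of $J$ with $g_i(w)<0$. Lemma 3(3) gives $g_i(z)<0$.

If $R_i(l)\le a_i$, use the constant $a_i$ instead. Then $w\le l$ on $K$ and $R_i(w)\le a_i$. Again $w$ is a fixed point of $J$, so $z_i\le w_i=a_i$.

Finally, let $g(z)\ge0$, and suppose that $z>a$ on the node set $Y$ of a cycle. A strict subsolution $x\le z$ close to $z$ satisfies $\sum_{i\in Y}g_i(x)<0$. On the cell, this sum does not depend on the prices in $Y$, because their active arcs have both ends in $Y$. It is nonincreasing in the other prices. Hence $\sum_{i\in Y}g_i(z)<0$, a contradiction.

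Every cycle therefore has a node with $z_i=a_i$. The iterates from $a$ are exact at this node throughout. The remaining dependencies are acyclic, so $l=z$. ■

Let $\operatorname{prev}_i(t)$ be the largest multiple of $\lambda_i$ strictly below $t$, with $\operatorname{prev}_i(\pm\infty)=\pm\infty$. Fix two labels $\underline a\le\overline a$, and define

$$\operatorname{up}_i(a_i,x)=\Big[\,[\operatorname{prev}_i(R_i(x))]_{a_i}^{a_i+\lambda_i}\Big]_{\underline a_i}^{\overline a_i},$$

$$\operatorname{down}_i(a_i,x)=\Big[\,[\operatorname{prev}_i(R_i(x))]_{a_i-\lambda_i}^{a_i}\Big]_{\underline a_i}^{\overline a_i}.$$

These functions are isotone in $a_i$, $x$, $b_i$, $\underline a_i$ and $\overline a_i$. To evaluate them, one only needs the sign of $\gamma_1$ or $\gamma_0$, respectively.

For $\underline a\le a\le\overline a$, put $U_i(a)=\operatorname{up}_i(a_i,u)$ and $D_i(a)=\operatorname{down}_i(a_i,l)$, with $u$, $l$ and $z$ as in Lemma 4. By that lemma:

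- $U$ raises $a_i$ by $\lambda_i$ if $g_i(z)<0$ and $a_i<\overline a_i$;
- $D$ lowers $a_i$ by $\lambda_i$ if $z_i=a_i>\underline a_i$.

All other components are left unchanged.

*Lemma 5:* Let $W=[\underline a,\overline a+\lambda]$ and $L=\sum_i(\overline a_i-\underline a_i)/\lambda_i$. Exactly one label $a^*\in[\underline a,\overline a]$ is fixed by both $U$ and $D$. It satisfies $z(B_{a^*})=z(W)$ and

$$(D\circ U)^L(\underline a)=(D\circ U)^L(\overline a)=a^* .$$

*Proof:* Write $z=z(B_a)$ and $z'=z(B_{a'})$.

First let $D(a)=a$ and $a'=U(a)$, so that $z'\ge z$. We claim that $D(a')=a'$. Suppose that $z'_i=a'_i>\underline a_i$. If $a'_i=a_i$, then $z_i=a_i$, which contradicts $D(a)=a$. If $a'_i>a_i$, then $g_i(z)<0$ and $z_i=a_i+\lambda_i=z'_i$. Hence $g_i(z')\le g_i(z)<0$, which is impossible at the lower end of a cell.

Next let $U(a)=a$ and $a'=D(a)$, so that $z'\le z$. We claim that $U(a')=a'$. Suppose that $g_i(z')<0$ and $a'_i<\overline a_i$. Then $z'_i=a'_i+\lambda_i$. Whether or not $a_i$ was lowered, $z_i=z'_i$, and so $g_i(z)\le g_i(z')<0$. If $a'_i=a_i$, this contradicts $U(a)=a$. Otherwise $z_i=a_i$, and it is again impossible.

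We have $D(\underline a)=\underline a$ and $U(\overline a)=\overline a$. By the two claims, the iterates of $D\circ U$ increase from $\underline a$ and decrease from $\overline a$. Within $L$ steps, each sequence reaches a label fixed by both $U$ and $D$.

Let $a$ be any such label. Since $U(a)=a$, the point $z$ is a supersolution of $W$. Since $D(a)=a$, we have $z_i>a_i$ whenever $a_i>\underline a_i$. Strict subsolutions of $B_a$ close to $z$ are thus strict subsolutions of $W$. Lemma 3 gives $z=z(W)$. Consequently $a_i=\max\{\underline a_i,\operatorname{prev}_i(z_i(W))\}$, which proves uniqueness. ■

### C. Parallel asynchronous algorithm

Let $0<\epsilon\le C$ and

$$H=\lceil\log_2(2nC/\epsilon)\rceil,\qquad\Delta_h=2^{-h}C .$$

The algorithm has levels $h=1,\dots,H$, which all run concurrently. Level $h$ uses the construction above with period $\Delta_h$. At this level, node $i$ holds $2n$ components:

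- two labels $a_i=a_i^h$ and $\tilde a_i$, which are multiples of $\lambda_i$ in $[-C,C-\lambda_i]$;
- prices $u_i^r$ and $l_i^r$ in $[-C,C]$, for $r=1,\dots,n-1$.

The levels are coupled only through the bounds

$$\underline a_i=\max\{-C,\ a_i^{h-1}-6n\Delta_h\},\qquad\overline a_i=\min\{C-\lambda_i,\ a_i^{h-1}+6n\Delta_h\}, \tag{8}$$

where $a^0=0$. These bounds are labels of level $h$. With the abbreviations $u^0=a+\lambda$ and $l^0=\tilde a$, the mapping $G$ consists of the updates

$$\begin{aligned}u_i^r&\leftarrow[R_i(u^{r-1})]_{a_i}^{a_i+\lambda_i},&\qquad\tilde a_i&\leftarrow\operatorname{up}_i(a_i,u^{n-1}),\\ l_i^r&\leftarrow[R_i(l^{r-1})]_{\tilde a_i}^{\tilde a_i+\lambda_i},&a_i&\leftarrow\operatorname{down}_i(\tilde a_i,l^{n-1}).\end{aligned} \tag{9}$$

Every update is isotone in the state and in $b$. An update at node $i$ uses only $b_i$, the flows (3) of the incident arcs, and components held by $i$ and its neighbors. By (5), it takes $O(\delta_i)$ operations.

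*Theorem 2:* Let assumptions (a) and (b) hold, and put $T=48n^2mH$. Consider any asynchronous iteration (2) of the mapping (8), (9), from any initial state.

1. If the inputs fluctuate in $[\underline b,\overline b]$, then after $T$ macro-iterations
$$p^*(\underline b)-\epsilon\ \le\ a^H\ \le\ p^*(\overline b)+\epsilon. \tag{10}$$
2. If $b$ is constant, then after $T$ macro-iterations the state is the unique fixed point of $G$, and $\|a^H-p^*(b)\|\le\epsilon$.
3. Suppose in addition that some unconstrained minimizer $\hat p$ of $q$ satisfies $\|\hat p\|\le C-\epsilon$. Then the flow $F(l^{n-1})$ of level $H$ at the fixed point is exactly feasible for (1), and it is $(\epsilon/n)$-complementary to $l^{n-1}$.

*Proof:* For fixed $b$, put $a^0(b)=0$. Let $a^h(b)$ be the label $a^*$ of Lemma 5 at level $h$, for the bounds (8) computed from $a^{h-1}(b)$. We show by induction that

$$\|a^h(b)-p^*(b)\|\le2n\Delta_h. \tag{11}$$

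This is clear for $h=0$. If it holds for $h-1$, then Lemma 3(5) gives $z(W)=z(Q)$ at level $h$. This point lies in the cell of $a^h(b)$, so it is within $\Delta_h$ of $a^h(b)$. Lemma 3(4) then gives (11).

We turn to the iteration. Suppose that some components satisfy lower bounds after $s$ macro-iterations. By isotonicity, inserting these bounds and $\underline b$ in the updates gives lower bounds that hold after $s+1$ macro-iterations.

Assume that $a^{h-1}\ge a^{h-1}(\underline b)$ after $s$ macro-iterations. Let $\underline a$, $\overline a$, $U$, $D$ and $L$ refer to $a^{h-1}(\underline b)$ and $\underline b$. After $s+1$ macro-iterations we have $a^h\ge\underline a$.

A bound $a^h\ge a$ passes successively to $u^1,\dots,u^{n-1},\tilde a,l^1,\dots,l^{n-1}$ and back to $a^h$. It becomes $a^h\ge D(U(a))$ after $2n$ more macro-iterations. By Lemma 5, $a^h\ge a^h(\underline b)$ after $s+1+2nL$ macro-iterations. Another $2n-1$ give the corresponding bounds on the rest of the level.

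We have $L\le12n\sum_{i\in V}\delta_i\le12n(2m-1)$. Each level therefore adds at most $2n(L+1)\le48n^2m$ macro-iterations. Upper bounds are obtained in the same way, with $\overline b$ and the iterates from $\overline a$. Together with (11) and $2n\Delta_H\le\epsilon$, this proves part 1.

If $b$ is constant, the lower and upper bounds coincide for every component. This proves part 2.

For part 3, let $z=z(Q)$ at level $H$. Let $\hat f$ be a feasible flow that is 0-complementary to $\hat p$. If $g_v(z)<0$, then $z_v=C$, so $z_v-\hat p_v>2(n-1)\Delta_H$. Lemma 1 gives a set $S\ni v$ with $z>\hat p$ on $S$ and $\sum_{i\in S}g_i(z)\ge0$. But $g_i(z)\le0$ on $S$ and $g_v(z)<0$, a contradiction.

The case $g_v(z)>0$ is symmetric. Hence $g(z)=0$, and Lemmas 4 and 5 give $l^{n-1}=z$. Complementarity follows from (P1). ■

*Remark 1:* The proof uses nothing about the history of the iteration, so macro-iterations may be counted from any time. Corrupted components and obsolete inputs are forgotten within $T$ macro-iterations, without being detected.

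### D. A variant with few components

The components $u^r$ and $l^r$ serve to resolve long cycles of active arcs. A random perturbation makes such cycles unlikely to matter, so that relaxation on pairs of nodes suffices.

At level $h$, put $\Delta=\Delta_h$. Draw a shift $\xi_e$ uniformly from $[0,\Delta)$, independently for each arc and level, and define

$$\psi_e(t)=\phi_e\big(\Delta\lfloor(t+\xi_e)/\Delta\rfloor\big).$$

The $\psi_e$ are right derivatives of piecewise linear convex functions, so they define a new dual functional. Let $\tilde p(B)$ be its least minimizer on $B$. We call the points of $\Delta Z-\xi_e$ the *breakpoints* of $e$, and the numbers in $\phi_e(\Delta Z)$ its *plateau values*.

Let $M\ge6n$ be an integer. We now define $F$ by (3), with $\psi_e$ in place of $\phi_e$ and with period $\mu=\Delta/M$. Thus $\lambda_i=\mu/\delta_i$. Since $\Delta+2\mu\le2\Delta$, property (P1) holds both for $(\phi,\Delta)$ and for $(\psi,\mu)$.

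A *block* is a node of $V$ or a pair of adjacent nodes of $V$. For a box $W$ and a block $P$, let $W_P(x)$ be the box whose coordinates range as in $W$ on $P$ and equal $x$ elsewhere. Put

$$\Phi_i^+(x)=\max_{P\ni i}z_i(W_P(x)),\qquad\Phi_i^-(x)=\min_{P\ni i}z_i(W_P(x)).$$

Each node holds two components $x_i^h,y_i^h\in[-C,C]$ per level. With $x^0=0$, the updates are

$$y_i^h\leftarrow\Phi_i^+(x^h),\qquad x_i^h\leftarrow\Phi_i^-(y^h),\qquad W=Q\cap[x^{h-1}-6n\Delta_h,\ x^{h-1}+6n\Delta_h]. \tag{12}$$

They are isotone by Lemma 3(1). Each solves at most $\delta_i+1$ problems with at most two unknowns, using data within distance two of $i$.

*Theorem 3:* Let assumptions (a) and (b) hold. Let $0<\beta<1$ and $M=\lceil c_0n^4m^2H/\beta\rceil$, where $c_0$ is a sufficiently large absolute constant. Fix $\underline b\le\overline b$ independently of the shifts. With probability at least $1-\beta$, every asynchronous iteration of (12) with inputs fluctuating in $[\underline b,\overline b]$ satisfies

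$$p^*(\underline b)-\epsilon\le x^H\le p^*(\overline b)+\epsilon$$

after $O(n^6m^3H^2/\beta)$ macro-iterations. The initial state, the delays and the fluctuations may depend on the shifts.

We need two lemmas. Fix a level, inputs $b$, and a box $W=[\underline x,\overline x]$ with sides at most $12n\Delta$. Both $b$ and $W$ are independent of the shifts of this level. For $0\le t\le12n\Delta$, put

$$W_t^-=[\underline x,\ \overline x\wedge(\underline x+t)],\qquad W_t^+=[\underline x\vee(\overline x-t),\ \overline x].$$

Call an arc *critical* at $p$ if its tension is at distance less than $\rho=6n\mu$ from a breakpoint.

*Lemma 6:* With probability $1-O(n^4m^2/M)$, for all $t$ and both signs, the arcs that are critical at $\tilde p(W_t^\pm)$ contain no undirected cycle.

*Proof:* Fix a sign and write $p(t)=\tilde p(W_t^\pm)$. This curve is 1-Lipschitz by Lemma 2.

Call $b$ *generic* if no sum $\sum_{i\in S}b_i$ with $S\ne\emptyset$ is a finite signed sum of plateau values. The vector $b-\eta$ is generic for all but countably many $\eta$. A critical cycle for $b$ remains critical for $b-\eta$ when $\eta>0$ is small. By Fatou's lemma, it suffices to treat generic $b$.

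For generic $b$, the minimizer on any box is unique. To see this, let $(p,f)$ and $(p',f')$ be 0-complementary solutions. Suppose that $p'-p$ has a positive maximum, attained on the set $S$. Then $f'\ge f$ on arcs leaving $S$ and $f'\le f$ on arcs entering $S$. Also $g_i(f')\le0\le g_i(f)$ on $S$.

Summing over $S$ forces equality throughout. Each boundary arc of $S$ has the same flow at two different tensions, so this flow is a plateau value. Since $\sum_{i\in S}g_i(f)=0$, this contradicts genericity. Uniqueness also holds if some $\psi_e$ are replaced by constant plateau values.

Suppose that a critical cycle occurs. Let $t_0$ be the first time at which all tensions on some cycle $Y$ are at distance at most $\rho$ from breakpoints. Since $p(0)$ does not depend on the shifts, $t_0=0$ has probability at most $2m\rho/\Delta$.

Let $t_0>0$, and choose a 0-complementary solution $(p(t),f(t))$ for each $t$. An arc whose flow is not a plateau value has its tension at a breakpoint. Suppose that, along a sequence $t\uparrow t_0$, at most one arc of $Y$ carries a plateau value. Breakpoints are isolated, so the other tensions on $Y$ eventually equal their values at $t_0$. So does the last one, because signed tensions sum to zero around $Y$. This contradicts the choice of $t_0$.

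Hence, at some time $t$, two arcs $e\ne e'$ carry plateau values and have tensions within $2\rho$ of breakpoints. On $W$, each tension ranges over an interval of length at most $24n\Delta$. There are therefore only $O(n^2m^2)$ choices for the two arcs and their values, from a list that does not depend on the shifts.

Fix one choice, and replace $\psi_e$ and $\psi_{e'}$ by the two constants. The resulting curve of minimizers is 1-Lipschitz and does not depend on $\xi_e$ or $\xi_{e'}$. By uniqueness, it agrees with $p(t)$ at any time when this choice occurs.

Take a grid of $O(n\Delta/\rho)$ times with spacing $\rho$. If the choice occurs, then at some grid time both tensions on the new curve are within $4\rho$ of breakpoints. For a given grid time, this has probability at most $(8\rho/\Delta)^2$. The union bound gives $O(n^3m^2\rho/\Delta)=O(n^4m^2/M)$. ■

*Lemma 7:* Put $\Phi=\Phi^-\circ\Phi^+$. On the event of Lemma 6,

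$$\Phi^N(\underline x)\ge z(W)\ge\Phi^N(\overline x)\qquad\text{with }N=O(n^2mM).$$

*Proof:* Let $v\le v'$ be strict subsolutions of $W$ that differ only on one block. Lemma 3(2) gives $\Phi^+(v)\ge v'$ and $\Phi^-(v')\ge v'$, so $\Phi(v)\ge v'$. Similarly, Lemma 3(1) gives $\Phi(v)\le v'$ for supersolutions $v\ge v'$ that differ only on one block. It suffices to construct short chains of such block moves.

*Lower chain.* We use inputs $b-\eta$ with small $\eta>0$. Subsolutions for these inputs are strict subsolutions for $b$. Put $w^s=z(W^-_{s\mu})$ for $s=0,\dots,12nM$. These points increase from $\underline x$ and are subsolutions of $W$.

By Lemmas 2 and 3, for small $\eta$ the box $[w^s,w^{s+1}]$ lies within $2n\mu$ of the vector $\tilde p(W^-_{s\mu})$ for $b$. Since $4n\mu+2\mu<\rho$, every noncritical arc has constant flow on this box. The critical arcs form a forest.

Start from $v=w^s$ and repeatedly replace $v$ by

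$$v'=z\big([v,\ w^{s+1}\wedge\operatorname{next}(v)]\big),$$

where $\operatorname{next}_i(v)$ is the least multiple of $\lambda_i$ strictly above $v_i$. The point $v'$ is a subsolution of $W$. Indeed, $g_i(v')\le0$ if $v'_i>v_i$, and $g_i(v')\le g_i(v)$ otherwise.

Suppose that no coordinate of $v'$ reaches $\operatorname{next}(v)$. For each $i$, either $g_i(v')\ge0$, or $v'_i=w_i^{s+1}$ and then $g_i(v')\ge g_i(w^{s+1})$. Thus $v'$ is a supersolution of $W^-_{(s+1)\mu}$, and $v'=w^{s+1}$. Every step therefore reaches either $w^{s+1}$ or a new multiple of some $\lambda_i$. There are $O(nmM)$ steps in all.

Each step takes place inside one cell. Draw the arrows of Lemma 4 for the active arcs that are critical. Because these arcs form a forest, the strongly connected components of the arrow graph are blocks. Change $v$ into $v'$ one block at a time, in topological order.

At each intermediate point, a node already changed has deficit $g_i(v')$, and any other node has deficit at most $g_i(v)$. All intermediate points are therefore subsolutions of $W$. We obtain $O(n^2mM)$ block moves, uniformly in $\eta$. Letting $\eta\downarrow0$ proves the first inequality.

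*Upper chain.* We use the inputs $b$ and the supersolutions $w^s=z(W^+_{s\mu})$, which decrease from $\overline x$. The steps are now

$$v'=z\big([w^{s+1}\vee\operatorname{prev}(v),\ v]\big).$$

The point $v'$ is a supersolution of $W$, because $g_i(v')\ge0$ if $v'_i<v_i$, and $g_i(v')\ge g_i(v)$ otherwise.

Suppose that no coordinate of $v'$ reaches $\operatorname{prev}(v)$. Then strict subsolutions of the small box that are close to $v'$ are strict subsolutions of $[w^{s+1},\overline x]$. Since $w^{s+1}$ is a supersolution of the latter box, Lemma 3 gives $v'=w^{s+1}$. The count of steps and their division into block moves are as before, with the inequalities reversed. ■

*Proof of Theorem 3:* Let $z^h(b)$ be $z(Q)$ at level $h$, and put $z^0(b)=0$. By Lemma 3(4), $\|z^h(b)-p^*(b)\|\le2n\Delta_h$. The box $W$ of (12) computed from $z^{h-1}(b)$ is independent of the shifts of level $h$. By Lemma 3(5), it satisfies $z(W)=z^h(b)$.

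Apply Lemma 6 to these boxes, for all levels and for $b=\underline b$ and $b=\overline b$. The total failure probability is at most $\beta$ if $c_0$ is large enough. Assume that no failure occurs.

If $x^{h-1}\ge z^{h-1}(\underline b)$ after $s$ macro-iterations, then $x^h\ge\underline x$ after $s+1$. Every two further macro-iterations apply $\Phi$ to this bound. By Lemma 7, $x^h\ge z^h(\underline b)$ after $s+1+2N$ macro-iterations. Upper bounds follow in the same way. The total number of macro-iterations is $O(n^2mMH)$. ■

## IV. Consequences

### A. Linear costs

*Corollary 1:* Consider a feasible linear minimum cost flow problem with integer costs of absolute value at most $\Gamma$, where $\Gamma\ge1$. Let the inputs and the finite flow bounds be arbitrary constant real numbers. With $C=n\Gamma$ and $\epsilon=1/2$, every asynchronous iteration of (8), (9) yields an optimal flow after $O(n^2m\log(n\Gamma))$ macro-iterations.

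*Proof:* Some optimal price vector has tensions equal to the costs on a spanning tree, so its norm is at most $(n-1)\Gamma$. Theorem 2(3) gives a feasible, $1/(2n)$-complementary flow. Every simple cycle of its residual network has cost at least $-1/2$. This cost is an integer, hence nonnegative. ■

### B. Monotone circuits

A *monotone real circuit* is an acyclic computation whose gates are nondecreasing real functions of at most two arguments [16]. The next result shows that Theorem 2 does not rely on updates with many arguments.

*Corollary 2:* Fix a network satisfying (a) and (b), and let $0<\epsilon\le C$. A monotone real circuit with $O(n^2m^2\log(nC/\epsilon))$ gates computes $p^*(b)$ within $\epsilon$ for all $b\in R^V$.

*Proof:* At each level, unroll $24nm$ applications of $D\circ U$, starting from $\underline a$. It remains to realize each update at node $i$ with $O(\delta_i)$ gates.

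Flows are bounded on $Q$, so $b_i$ can be projected on a large bounded interval without changing any update. For a large constant $A$, put $s_r=Aa_i-\gamma_r$ for $r=0,1$. Each $s_r$ is the sum of $b_i$ and $\delta_i$ terms $Aa_i/\delta_i\pm F_e$. Since $a_i$ is discrete, each term is an isotone function of $a_i$ and one neighboring price.

For large $A$, the value $s_0$ also determines $a_i$, in a nondecreasing way. Before its final projection on $[\underline a_i,\overline a_i]$, if any, an update is then an isotone function of $(s_0,s_1)$. Indeed, a larger $a_i$ never gives a smaller result, and for fixed $a_i$ the result is nonincreasing in $\gamma_0$ and $\gamma_1$. A bounded isotone function on a subset of $R^2$ extends to an isotone function on $R^2$. The final projection takes a constant number of gates. ■

*Remark 2:* Corollary 2 has no analogue for varying capacities. Give a source the input $r$, and connect it to $d$ through the usual zero cost network for a bipartite graph with $r$ nodes on each side. Each possible edge has capacity 0 or 1. Add a direct arc to $d$ with cost 1 and capacity $r+1$.

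The least optimal price of the source is at most 0 if there is a perfect matching, and equals 1 otherwise. A circuit that is isotone in the negated capacities and computes this price within $1/3$ would give a monotone real circuit for bipartite perfect matching. Such circuits have superpolynomial size [22].

## V. Conclusions

We have shown that convex network flow problems with real valued conjugate costs and a given price range admit local isotone asynchronous methods with polynomial iteration bounds. The slowness of classical relaxation is unavoidable for local isotone methods with one number per node. It is not caused by isotonicity or by total asynchronism.

The results are worst-case bounds in real arithmetic, and we have not carried out computational tests. It remains open whether the powers of $n$ and $m$ can be reduced substantially, and whether the storage bound of Theorem 3 can be achieved without randomization.
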